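# How Soon Does Correlated Noise Help? A Privacy Cutoff in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Secrets shared between neighbors let a decentralized algorithm reach the accuracy of central differential privacy on any connected network, in the limit of many rounds (Allouah et al., 2024). We ask what the secrets are worth after $T$ rounds, for the model that each user actually holds. For mean estimation, we show that one semidefinite program gives the minimax error up to absolute constants, on every graph and for every $T$. On rings and tori, every user can match a trusted curator of its $T$-hop neighborhood from the start. On regular graphs of degree at least three, no algorithm beats local privacy by more than a constant factor until $T$ is about a quarter of the girth. Random regular graphs on $n$ users exhibit a cutoff: the gain over local privacy is $n^{o(1)}$ until $O((\log\log n)^2)$ rounds before the diameter, and it can be of order $n$ at the diameter. The main difficulty is to control neighborhoods that contain $n^{1-o(1)}$ users and are far from being trees.

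## 1 Introduction

In decentralized learning, users improve their local models by exchanging messages over a graph. Both the messages and the models can reveal training data. Local differential privacy (LDP) protects them without any trust, but its privacy error is $n$ times that of central differential privacy (CDP).

Allouah et al. (2024) closed this gap with *secret-based local differential privacy* (SecLDP), in which neighbors share randomness that the adversary cannot see. Their algorithm, Decor, turns this randomness into noise that cancels under averaging, and it attains the CDP rate on every connected graph. That guarantee drops terms that vanish with the number of rounds. It also concerns the average of the local models, which no user holds.

Consider instead a user who has heard from $b$ others after $T$ rounds. Its privacy error is proportional to $1/b$ under LDP, whereas a curator of those $b$ users would offer $1/b^2$. However, all $n$ users want a model, their neighborhoods overlap, and the models must be private jointly. How much of the factor $b$ can secrets recover?

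**Contributions.** We answer this question for mean estimation, allowing algorithms that are nonlinear, biased and interactive.

- We characterize the minimax error against an eavesdropper, up to absolute constants, on every graph and at every horizon (Theorem 2).
- On regular graphs of degree at least three and girth at least $4T+8$, secrets gain only a constant factor (Theorem 3).
- On random regular graphs, the gain stays below $e^{O((\log\log n)^2)}$ until just before the diameter. When the ratio of dimension to privacy budget is $n$, the minimax error then falls from $\Theta(1)$ to $\Theta(1/n)$ within $O((\log\log n)^2)$ rounds (Theorem 4).
- On tori, the full factor $b$ is available, even against curious users. Decor's noise with uniform parameters attains it on rings, loses a logarithm on two-dimensional tori, and loses a polynomial factor in higher dimensions (Theorem 6).

### 1.1 Related Work

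**Correlated noise.** Pairwise-canceling Gaussian noise was analyzed for averaging by Sabater et al. (2022) and for learning by Allouah et al. (2024). Rodio et al. (2025) optimize the noise covariance for a given gossip matrix. Bellet et al. (2025) treat linear decentralized algorithms as matrix factorization mechanisms, and Li et al. (2025) sharpen the privacy accounting. Pathegama et al. (2026) approach the optimal central cost for a single sum under pure privacy. To our knowledge, no earlier lower bound for SecLDP depends on the number of rounds and covers all algorithms. Under network differential privacy, good expansion improves the guarantees (Cyffers et al., 2022). Here, random regular graphs deny secrets almost any early benefit.

**Lower bounds.** Factorization norms govern the error of a fixed workload of linear queries (Edmonds et al., 2020). In our problem the algorithm chooses the workload, and the graph restricts both that choice and the noise. We combine the fingerprinting identity (Bun et al., 2017) with the covariance decomposition of Kela et al. (2020). The LDP rate itself is classical (see Duchi and Rogers, 2019).

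**Powers of random graphs.** Abbe et al. (2020) bound the spectrum of powers of sparse random graphs when balls have size below $n^{1/4}$. We prove a weaker, decomposition-type statement, but for balls of size $n^{1-o(1)}$. Our interpolation step is in the spirit of one-block decoupling (O'Donnell and Zhao, 2016) and of the polynomial method of Chen et al. (2024). On trees, the underlying square-root phenomenon goes back to Kesten (1959) and Haagerup (1979).

## 2 Problem Statement

The users are the vertices of a known connected graph $\mathcal G=([n],\mathcal E)$ with $n\ge2$. Let $B_T(i)$ be the ball of radius $T$ around $i$, and let $b_T=\min_i|B_T(i)|$. For an edge $e=\{i,j\}$, put $B_T(e)=B_T(i)\cup B_T(j)$.

User $j$ holds a point $\xi_j$ in the unit ball of $\mathbb R^d$. For utility, the points are drawn independently from a distribution $P$. Every user wants its mean $\theta$, which minimizes $\frac12\mathbb E\|x-\xi\|^2$.

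**Algorithms.** The endpoints of each edge share a secret, and each user has private coins. Public coins are also allowed. These random variables are arbitrary, but independent of each other and of the data. In each of $T$ rounds, every user sends an arbitrary message to each neighbor. User $i$ then publishes a model $x_i$. The *transcript* consists of the public coins, the messages and the models. Thus the models are visible to the adversary, as they are in Decor.

**Definition 1.** An algorithm is *$\rho$-private* if changing one user's point changes the law of the transcript by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for every $\alpha>1$. It is *locally $\rho$-private* if this remains true when all secrets are added to the transcript.

The first notion is the Rényi form of SecLDP against an external eavesdropper, the weakest adversary considered by Allouah et al. (2024). Our lower bounds therefore also hold when curious or colluding users are added to the threat model.

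Throughout, $0<\rho\le1$ and $\kappa=d/\rho$. Define
$$
R_T^{\rm sec}=\inf_{\rho\text{-private}}\ \max_i\ \sup_P\ \mathbb E\|x_i-\theta\|^2,
$$
and define $R_T^{\rm loc}$ in the same way over locally $\rho$-private algorithms. The *gain* from secrets is $g_T=R_T^{\rm loc}/R_T^{\rm sec}\ge1$.

## 3 Cone: Correlated Noise Within Reach

A *design* consists of averaging weights $W\in\mathbb R^{n\times n}$, which may be negative, and a noise covariance $\Sigma$.

**Definition 2.** A design $(W,\Sigma)$ is *$T$-admissible* if:

1. $W\mathbf 1=\mathbf 1$, and $W_{ij}=0$ whenever $j\notin B_T(i)$;
2. $\Sigma=\sum_{e\in\mathcal E}C_e$, where $C_e\succeq0$ vanishes outside $B_T(e)\times B_T(e)$;
3. $w_jw_j^\top\preceq\Sigma$ for every column $w_j$ of $W$.

The first two conditions say that data and noise travel one hop per round. The third says that the noise hides each user's influence on all the models together.

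> **Algorithm 1: Cone**
>
> **Input:** a $T$-admissible design and a budget $\rho$.
>
> 1. The secret of edge $e$ contains $2T$ one-time pads and a matrix $Z_e\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,\frac2\rho C_e)$ columns.
> 2. In each round, every user sends each neighbor all the points $\xi_j$ and matrices $Z_e$ that it knows, encrypted with a fresh pad.
> 3. User $i$ publishes $x_i=\sum_jW_{ij}\xi_j+\sum_e(Z_e)_{i,\cdot}$.

Real numbers are encoded as infinite binary strings. Cone serves as a benchmark: it ignores bandwidth and gives no protection against curious users.

## 4 Privacy Analysis

**Theorem 1.** *For every $T$-admissible design, Cone runs in $T$ rounds, is $\rho$-private, and satisfies*
$$\mathbb E\|x_i-\theta\|^2\le\sum_jW_{ij}^2+2\kappa\Sigma_{ii}.$$

**Relation to Decor's accountant.** Decor's noise has covariance $\Sigma_0=\sigma_{\rm cdp}^2I+\sigma_{\rm cor}^2\mathbf L$, where $\mathbf L$ is the graph Laplacian. Averaging with weights $W$ gives $\Sigma=W\Sigma_0W^\top$. Condition 3 then follows from $\max_j(\Sigma_0^{-1})_{jj}\le1$, and this maximum is the quantity that Decor's accountant computes.

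## 5 Utility Analysis

### 5.1 Minimax Error

Consider two semidefinite programs over $T$-admissible designs:
$$
\Phi_T=\min\max_i\Big(\sum_jW_{ij}^2+\kappa\Sigma_{ii}\Big),\qquad \Gamma_T=\min\max_i\Sigma_{ii}.
$$
The second depends only on the graph and the horizon.

**Theorem 2.** *For every graph, $T\ge0$, $d\ge1$ and $\rho\le1$,*
$$
\tfrac1{72}\min\{1,\Phi_T\}\le R_T^{\rm sec}\le2\min\{1,\Phi_T\},
$$
$$
\tfrac1{72}\min\{1,\kappa/b_T\}\le R_T^{\rm loc}\le3\min\{1,\kappa/b_T\}.
$$

Uniform weights on balls, with $\Sigma=WW^\top$, show that $\Gamma_T\le1/b_T$. Since $\Phi_T\ge\kappa\Gamma_T$, we obtain
$$
g_T\le\frac{216}{b_T\Gamma_T}.\tag{1}
$$
Conversely, some row of $W$ has at most $b_T$ nonzero entries, and $\Sigma_{ii}\ge W_{ij}^2$ for all $j$. Hence
$$
\Phi_T\ge\frac1{b_T}+\frac{\kappa}{b_T^2}.\tag{2}
$$
The right side is the error of a curator of one ball.

### 5.2 Graphs of Large Girth

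**Theorem 3.** *Let $T\ge1$, and let $\mathcal G$ be $k$-regular with $k\ge3$ and girth at least $4T+8$. Then $\Gamma_T\ge1/(32b_T)$. Consequently, $g_T$ is bounded by an absolute constant.*

On these graphs, adding independent noise and averaging is optimal up to a constant, however long the secrets are.

### 5.3 A Cutoff in the Privacy-utility Trade-off

Once $T$ reaches the diameter, all users can publish the same noisy mean. On a typical regular graph, almost none of this benefit comes earlier.

**Theorem 4.** *Fix $k\ge3$. There is a constant $C$ such that, with $h=C(\log\log n)^2$, a uniformly random $k$-regular graph has the following properties with probability $1-o(1)$, simultaneously for all $d$ and $\rho$.*

1. *If $T\le\operatorname{diam}(\mathcal G)-h$, then $g_T\le e^{h}$. If moreover $\kappa\ge n$, then $R_T^{\rm sec}\ge1/72$.*
2. *If $T\ge\operatorname{diam}(\mathcal G)$ and $\kappa\le n$, then $R_T^{\rm sec}=\Theta(1/n)$ and $g_T=\Theta(\kappa)$.*

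The diameter is $(1+o(1))\log_{k-1}n$. For $\kappa=n$, the error therefore drops by a factor of order $n$ during a window in which the balls grow by only $n^{o(1)}$.

The proof rests on a structural result. Let $\gamma(M)$ denote the factorization norm $\gamma_2$: the least value of $\max_i\|y_i\|\cdot\max_j\|z_j\|$ over representations $M_{ij}=\langle y_i,z_j\rangle$. For matrices, $\|\cdot\|$ is the operator norm.

**Theorem 5.** *Fix $k\ge3$ and put $q=k-1$. There is $\beta_\star=e^{\Theta((\log\log n)^2)}$ such that a uniformly random $k$-regular graph has the following property with probability $1-o(1)$. Whenever $q^T\le n/\beta_\star^4$, the matrix with entries $\mathbf 1[j\in B_T(i)]$ equals $L+E$, where*
$$
\gamma(L)\le\tfrac12,\qquad\|E\|\le4\beta_\star(\log n)^2q^{T/2}.
$$

**Tightness and scope.** Our lower bounds apply to any class of learning problems that contains the quadratic loss above. Up to constants, they also hold for $(\varepsilon,\delta)$-SecLDP with $\kappa=d/\varepsilon^2$, provided $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$ (Lemma 7). The upper bounds then lose the usual factor $\log(1/\delta)$.

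Part 1 of Theorem 4 does not use Condition 2. It remains true if a trusted dealer gives the users arbitrarily correlated secrets that are independent of the data.

## 6 Evaluation on Standard Topologies

We now compute the error on specific networks.

**Rings and tori.** Call an algorithm *Decor-type* if it has the following form. Every user releases its point plus fresh Decor noise, a common number of times, with one pair $(\sigma_{\rm cdp},\sigma_{\rm cor})$ for the whole graph. Each $x_i$ is a fixed linear combination of releases from $B_T(i)$, with weights summing to one. On our loss, Decor without clipping and with first stepsize one has this form.

**Theorem 6.** *Let $\mathcal G$ be the torus $\mathbb Z_m^D$, and let $2\le T\le m/4$. Up to constants depending on $D$,*
$$R_T^{\rm sec}\asymp\min\{1,\ T^{-D}+\kappa T^{-2D}\}.$$
*This error is attainable with privacy against non-colluding curious users as well. The smallest error due to noise among $\rho$-private Decor-type algorithms is given in the middle column below.*

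| Torus | LDP | Decor-type | Optimal |
|---|---|---|---|
| $D=1$ | $\kappa T^{-1}$ | $\kappa T^{-2}$ | $\kappa T^{-2}$ |
| $D=2$ | $\kappa T^{-2}$ | $\kappa T^{-4}\log T$ | $\kappa T^{-4}$ |
| $D\ge3$ | $\kappa T^{-D}$ | $\kappa T^{-D-2}$ | $\kappa T^{-2D}$ |

The loss for $D\ge2$ has a simple remedy: cut the torus into boxes and use no correlated noise between boxes.

**De Bruijn graphs.** Exponential growth alone does not explain Theorems 3 and 4. Join two binary words of length $m$ if they differ by one shift. This graph has degree at most four and diameter at most $\log_2n$.

For $T\le m$, let the user $(p,c)$, with $|p|=T$, average the $2^T$ users of the form $(c,s)$. Let all users with the same suffix $c$ share one noise variable of variance $4^{-T}$. This design is admissible, so $\Phi_T\le2^{-T}+\kappa4^{-T}$.

The end of a walk of length at most $T$ is determined by its start, its two extreme offsets, its final offset, and at most $T$ new bits. Thus $b_T\le(T+1)^32^T$. For $\kappa=2^T$, the gain is therefore $\Omega(2^T/(T+1)^3)$.

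## 7 Conclusion

Shared secrets eventually give central accuracy on every connected graph, but the time at which they begin to help depends on the topology. They help immediately on tori and de Bruijn graphs. On random regular graphs, almost all of their benefit arrives just before the diameter.

Our matching upper bound on general graphs is limited to mean estimation against an eavesdropper. Extending it to general losses or to curious users remains open, as does the exact width of the cutoff window.

# Appendix

Appendix A proves Theorem 1 and a consequence of privacy used in the lower bounds. Appendix B proves Theorems 2 and 3. Appendix C proves Theorems 4 and 5, and Appendix D proves Theorem 6.

## A Privacy Analysis

**Proof of Theorem 1.** After $T$ rounds, user $i$ knows $\xi_j$ for $j\in B_T(i)$, and knows $Z_e$ whenever $i\in B_T(e)$. By Conditions 1 and 2, it can compute $x_i$. The model is unbiased, and independence gives the variance bound.

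The ciphertexts are uniform and independent of the models, so only the models matter for privacy. Condition 3 implies that $w_j=\Sigma^{1/2}z_j$ for some $z_j$ with $\|z_j\|\le1$. Replacing $\xi_j$ by $\xi_j'$ shifts the Gaussian matrix of models by $w_j(\xi_j'-\xi_j)^\top$. The divergence of order $\alpha$ is therefore at most
$$\frac\alpha2\cdot\frac\rho2\|z_j\|^2\|\xi_j-\xi_j'\|^2\le\alpha\rho.\qquad∎$$

**The hard distribution.** Draw $z$ uniformly from $[-1,1]^d$ and set $\theta=z/\sqrt d$. Given $\theta$, draw the points independently from the product distribution on $\{\pm1/\sqrt d\}^d$ with mean $\theta$. Write $\mathcal T$ for the transcript, and put
$$v_j=\mathbb E[\xi_j-\theta\mid\mathcal T,\theta].$$

**Lemma 7.** *A $\rho$-private algorithm has $\mathbb E\|v_j\|^2\le7\rho/d$. An $(\varepsilon,\delta)$-SecLDP algorithm with $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$ has $\mathbb E\|v_j\|^2\le18\varepsilon^2/d$.*

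*Proof.* Condition on $\theta$, and let $V=\mathbb E\|v_j\|^2$ and $f=\langle v_j(\mathcal T),\xi_j-\theta\rangle$. Under the joint law of $(\xi_j,\mathcal T)$, the mean of $f$ is $V$. Under the product of the marginals, $f$ has mean zero and second moment at most $V/d$, because $\operatorname{Cov}(\xi_j)\preceq I/d$.

Privacy at order two and joint convexity bound the $\chi^2$-divergence of the joint law from the product law by $e^{2\rho}-1\le7\rho$. Cauchy–Schwarz gives $V\le\sqrt{7\rho V/d}$, which is the first claim.

In the second case, the two laws are $(\varepsilon,\delta)$-indistinguishable. Apply this to the positive and negative parts of $f$, which are at most $4$. We get $V\le\sinh(\varepsilon)\sqrt{V/d}+8\delta$, and hence $V\le\sinh^2(\varepsilon)/d+16\delta$. ∎

## B Utility Analysis

### B.1 Proof of Theorem 2

The output zero has error at most one. The remaining upper bound under SecLDP is Theorem 1. Under LDP, each user releases $\xi_j+\mathcal N(0,\frac2\rho I)$ and averages the releases in its ball, which gives error at most $(1+2\kappa)/b_T$.

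For the lower bounds, it suffices to consider an algorithm with error $R\le1/12$. Run it on the hard distribution, let $\omega$ be the public coins, and define
$$
U_i=x_i-\mathbb E[x_i\mid\theta,\omega],\qquad K_{ii'}=\mathbb E\langle U_i,U_{i'}\rangle,
$$
$$
M_{ij}=\mathbb E\langle x_i,\xi_j-\theta\rangle=\mathbb E\langle U_i,\xi_j-\theta\rangle=\mathbb E\langle U_i,v_j\rangle.
$$
Then $K_{ii}\le R$, and $M_{ij}=0$ for $j\notin B_T(i)$. The variables $\xi_j-\theta$ are orthogonal in $L^2$ and have norm at most one. Bessel's inequality gives $\sum_jM_{ij}^2\le R$.

**Row sums.** For a coordinate $c$, the function $F(z)=\mathbb E[\sqrt d\,x_{ic}\mid z]$ is a polynomial. Differentiating the likelihood gives
$$
(1-z_c^2)\,\partial_cF(z)=d\sum_j\mathbb E[x_{ic}(\xi_{jc}-\theta_c)\mid z].
$$
By integration by parts, the left side has mean $2\mathbb E[z_cF(z)]$. Sum over $c$ and use $\mathbb E\|\theta\|^2=1/3$:
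$$
m_i:=\sum_jM_{ij}=2\mathbb E\langle\theta,x_i\rangle\ge\tfrac23-2\sqrt{R/3}\ge\tfrac13.
$$

**Privacy.** For $y\in\mathbb R^n$, Cauchy–Schwarz and Lemma 7 give
$$
\Big(\sum_iy_iM_{ij}\Big)^2=\Big(\mathbb E\Big\langle\sum_iy_iU_i,v_j\Big\rangle\Big)^2\le\frac7\kappa\,y^\top Ky.
$$

**Locality.** Given $(\theta,\omega)$, the models are functions of independent sources: each user's point and coins, and each edge's secret. Reveal these sources one at a time. This writes $(U_i)_i$ as a sum of orthogonal martingale increments, so $K$ is the sum of their Gram matrices.

The increment of $U_i$ vanishes if $x_i$ does not depend on the revealed source. Each Gram matrix is therefore supported on $B_T(e)\times B_T(e)$ for some edge $e$. Thus $K$ satisfies Condition 2. This is the only step that needs the secrets to be mutually independent.

**Conclusion.** Let $\Lambda=\operatorname{diag}(1/m_i)$. The three steps show that $W=\Lambda M$ and $\Sigma=\frac7\kappa\Lambda K\Lambda$ form an admissible design. Hence $\Phi_T\le9R+63R=72R$.

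**Local privacy.** Now include the secrets in $\mathcal T$. Each message or model is then a function of earlier public information and of its sender's point and coins. Conditioning on it changes only that sender's factor in a product distribution. By induction, the points are independent given $(\mathcal T,\theta)$.

For $j\ne l$, it follows that $\mathbb E\langle v_j,v_l\rangle=\mathbb E\langle\xi_j-\theta,\xi_l-\theta\rangle=0$. For a user $i$ with the smallest ball,
$$
\tfrac13\le\mathbb E\Big\langle U_i,\sum_{j\in B_T(i)}v_j\Big\rangle\le\sqrt{7Rb_T/\kappa}.
$$
Thus $R\ge\kappa/(63b_T)$. ∎

### B.2 Proof of Theorem 3

Let $q=k-1$, let $\mathrm{Ch}_r$ be the Chebyshev polynomial of the first kind, and put $p_r(x)=2q^{r/2}\mathrm{Ch}_r(x/(2\sqrt q))$. On the infinite $k$-regular tree, let $A$ be the adjacency operator and let $N_r$ indicate distance exactly $r$. For $r\ge1$,
$$
p_r(A)=N_r-(q-1)(N_{r-2}+N_{r-4}+\cdots).
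$$
This follows by induction from $p_{r+1}=xp_r-qp_{r-1}$, together with $AN_1=N_2+kN_0$ and $AN_r=N_{r+1}+qN_{r-1}$ for $r\ge2$.

Set $p=-(p_{T+1}+p_{T+2})/(q-1)$. Then $p(A)_{ij}=1$ whenever $\operatorname{dist}(i,j)\le T$. The spectrum of $A$ lies in $[-2\sqrt q,2\sqrt q]$ (Kesten, 1959), so
$$
\|p(A)\|\le\lambda:=\frac{2q^{(T+1)/2}}{\sqrt q-1}.
$$

Let $E$ be $p$ applied to the adjacency matrix of $\mathcal G$. Every ball of radius $2T+3$ induces a tree, and $p$ has degree $T+2$. Hence $E_{ij}=1$ for $j\in B_T(i)$, and $\|Ey\|\le\lambda\|y\|$ for every $y$ supported on some $B_T(e)$. For an admissible design, Condition 2 now gives $\operatorname{tr}(E\Sigma E)\le\lambda^2\operatorname{tr}\Sigma$.

Write $E_j$ for the columns of $E$. Conditions 1 and 3 give
$$
n=\sum_j\langle w_j,E_j\rangle\le\sum_j\sqrt{E_j^\top\Sigma E_j}\le\lambda\sqrt{n\operatorname{tr}\Sigma}.
$$
Thus $\Gamma_T\ge\lambda^{-2}$. Since $b_T\ge(q+1)q^{T-1}$ and $q\ge2$,
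$$
\frac1{b_T\Gamma_T}\le\frac{4q^2}{(\sqrt q-1)^2(q+1)}\le32.\qquad∎
$$

## C Random Regular Graphs

### C.1 Notation

In this appendix, $n$ is sufficiently large and implicit constants depend only on $k$. We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, $\|\cdot\|_*$ for the trace norm, and $\nu(M)$ for the largest Euclidean norm of a row or column of $M$. We use the following standard properties of the norm $\gamma$.

- $|M_{ij}|\le\gamma(M)$ and $\|M\|\le\|M\|_*\le n\gamma(M)$.
- If $M$ has rank one or is positive semidefinite, then $\gamma(M)=\max_{ij}|M_{ij}|$.
- $\gamma(M\circ M')\le\gamma(M)\gamma(M')$ and $\|M\circ M'\|\le\gamma(M)\|M'\|$.
- If the rows of $A$ have $\ell_1$-norm at most $a$ and the columns of $B$ have $\ell_1$-norm at most $b$, then $\gamma(AMB)\le ab\,\gamma(M)$.

**Parameters.** Let $\ell=\lceil3\log^2n\rceil$, and define
$$
\beta_0=1,\qquad\beta_t=\ell^5\beta_{\lfloor t/2\rfloor}\ \ (t\ge1),\qquad\alpha_t=\beta_tq^t/n.
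$$
The sequence $\beta_t$ is nondecreasing. Put $\beta_\star=\beta_{\lceil\log_2n\rceil}=e^{\Theta((\log\log n)^2)}$. Let $T_\star$ be the largest integer with $\beta_\star^4q^{T_\star}\le n$. Then $\sum_{t\le T_\star}\alpha_t=o(1)$.

**Configuration model.** Give each vertex $k$ half-edges. Arrange these uniformly at random into $N=kn/2$ labeled ordered pairs. Edge $e\in[N]$ has tail vertex $u_e$ and head vertex $v_e$. For $I\subseteq[N]$, let $G_I$ be the undirected multigraph with edge set $I$. The graph $G_{[N]}$ is simple with probability bounded away from zero, and is uniform conditionally on being simple. It therefore suffices to prove Theorem 5 in this model.

**Middle edges.** For $t\ge1$, put $r=\lfloor(t-1)/2\rfloor$ and $s=\lfloor t/2\rfloor$, so that $r+1+s=t$. Suppose that $i$ and $j$ are at distance $t$ in a multigraph $H$. An edge traversed from $u$ to $v$ is a *middle edge* for $(i,j)$ if $\operatorname{dist}_H(i,u)=r$ and $\operatorname{dist}_H(v,j)=s$. Equivalently, it is the $(r+1)$-th edge of some geodesic from $i$ to $j$.

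Let $\mu_H(i,j)\ge1$ count the middle edges. For $\varphi:\mathbb N\to[-1,1]$, define
$$
Y_{t,\varphi}(H)_{ij}=\begin{cases}\varphi(\mu_H(i,j))&\text{if }\operatorname{dist}_H(i,j)=t,\\0&\text{otherwise,}\end{cases}
$$
and let $Y_{0,\varphi}$ be $\varphi(1)$ times the identity.

Let $X_e^+(H)_{ij}=\varphi(\mu_H(i,j))/\mu_H(i,j)$ if $\operatorname{dist}_H(i,j)=t$ and $e$, traversed from tail to head, is a middle edge for $(i,j)$. All other entries are zero. Define $X_e^-$ using the opposite direction. Then
$$Y_{t,\varphi}(H)=\sum_{e\in H}\big(X_e^+(H)+X_e^-(H)\big).$$

### C.2 Proof Overview

Cutting each geodesic at its middle edge reduces radius $t$ to radius $t/2$. To apply matrix concentration, we need the middle edges to be random given the two halves. We achieve this by deleting a random fraction $p$ of the edges, restoring them one at a time, and extrapolating to $p=0$. Four lemmas support this argument.

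**Lemma 8 (Few short paths).** *With probability at least $1-n^{-2}$, for all $i\ne j$, at most $\ell$ edges of $G_{[N]}$ lie on paths from $i$ to $j$ of length at most $T_\star$.*

**Lemma 9 (Extrapolation).** *There are $p_0,\dots,p_\ell\in[\ell^{-2},1]$ and reals $c_0,\dots,c_\ell$ with $\sum_a|c_a|\le9$ such that $f(0)=\sum_ac_af(p_a)$ for every polynomial $f$ of degree at most $\ell$.*

**Lemma 10 (Restoring an edge).** *Let $P$ and $Q$ indicate distances $r$ and $s$ in $H$. If $e$ is a new edge from $u$ to $v$, then $X_e^+(H+e)_{ij}=Z_{ij}P_{iu}Q_{vj}$, where*
$$
Z_{ij}=\begin{cases}0&\text{if }\operatorname{dist}_H(i,j)<t,\\ \varphi(\mu_H(i,j)+1)/(\mu_H(i,j)+1)&\text{if }\operatorname{dist}_H(i,j)=t,\\ \varphi(1)&\text{if }\operatorname{dist}_H(i,j)>t.\end{cases}
$$

**Lemma 11 (Random matching).** *Let $F_0\subseteq F$ be index sets with $|F|\ge N/(2\ell^2)$. Let $(u_e)_{e\in F}$ and $(v_e)_{e\in F}$ be fixed lists, each containing every vertex at most $k$ times. For a uniform permutation $\pi$ of $F$, put $\Pi=\sum_{e\in F_0}\mathbf 1_{u_e}\mathbf 1_{v_{\pi(e)}}^\top$ and $\Delta=\Pi-\mathbb E\Pi$. For fixed $n\times n$ matrices $A,B,Z$ with $|Z_{ij}|\le1$,*
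$$
\mathbb E\|Z\circ(A\Delta B)\|\lesssim\ell^2\big(\nu(B)\|A\|+\nu(A)\|B\|\big).
$$

### C.3 Main Proof

**Proof of Theorem 5.** Define
$$
\operatorname{err}_t(Y)=\min\{\|Y-L\|:\gamma(L)\le\alpha_t\},\qquad
\lambda_t=\sup_{I,\varphi}\ \mathbb E\operatorname{err}_t\big(Y_{t,\varphi}(G_I)\big),
$$
where $I$ and $\varphi$ are deterministic. Note that $\lambda_t\le n$. We prove by induction that
$$
\lambda_t\le\beta_tq^{t/2}\qquad(0\le t\le T_\star).\tag{3}
$$
The case $t=0$ is immediate. Fix $t\ge1$, $I$ and $\varphi$, and write $\beta=\beta_{\lfloor t/2\rfloor}$.

*Step 1: decoupling.* Let $S\subseteq[N]$ contain each index independently with probability $p$. For a fixed configuration, set
$$
\Psi(p)=\sum_{e\in I}\sum_\pm\mathbb E_S\,X_e^\pm\big(G_{(I\setminus S)\cup\{e\}}\big).
$$
Then $\Psi(0)=Y_{t,\varphi}(G_I)$. The entry $X_e^\pm(H)_{ij}$ is determined by the paths from $i$ to $j$ of length at most $t$ in $H$. On the event of Lemma 8, each entry of $\Psi$ is therefore a polynomial of degree at most $\ell$.

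The set $(I\setminus S)\cup\{e\}$ is independent of whether $e\in S$. On the same event, Lemma 9 thus gives
$$
Y_{t,\varphi}(G_I)=\sum_a\frac{c_a}{p_a}\,\mathbb E_{S\sim p_a}\big[V_S^++V_S^-\big],\qquad
V_S^\pm=\sum_{e\in S\cap I}X_e^\pm(G_{I\setminus S}+e).\tag{4}
$$
Here $\sum_a|c_a|/p_a\le9\ell^2$.

Call $S$ *large* if $|S|\ge N/(2\ell^2)$. For each $p_a$, this fails with probability at most $e^{-N/(8\ell^2)}$. In all cases $\|V_S^\pm\|\le Nn$.

*Step 2: splitting one term.* Fix a large $S$. We treat $V_S^+$; exchanging heads and tails handles $V_S^-$. Put $H=G_{I\setminus S}$ and $F=[N]\setminus(I\setminus S)\supseteq S$.

Condition on the pairs indexed by $I\setminus S$, on the tail half-edge of each pair in $F$, and on the set of head half-edges of these pairs. The heads are then assigned by a uniform bijection. By Lemma 10,
$$
V_S^+=Z\circ(P\Pi Q),\qquad\Pi=\sum_{e\in S\cap I}\mathbf 1_{u_e}\mathbf 1_{v_e}^\top,
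$$
where $Z,P,Q$ depend only on $H$.

Let $\bar\Pi$ be the conditional mean of $\Pi$, and let $\Delta=\Pi-\bar\Pi$. The matrix $\bar\Pi$ has rank at most one and entries at most $k^2/|F|\lesssim\ell^2/n$. The rows and columns of $\Delta$, $P$ and $Q$ have $\ell_1$-norm at most $2k$, $2q^r$ and $2q^s$, respectively.

Choose decompositions $P=P_L+P_E$ and $Q=Q_L+Q_E$ attaining $\operatorname{err}_r(P)$ and $\operatorname{err}_s(Q)$, as functions of $H$. Thus $\gamma(P_L)\le\alpha_r$ and $\mathbb E\|P_E\|\le\lambda_r$, and similarly for $Q$.

The formula in Lemma 10 shows that
$$
Z=\varphi(1)J+2\sum_{t'=0}^tY_{t',\varphi_{t'}}(H)
$$
for deterministic functions $\varphi_{t'}$ with values in $[-1,1]$. Splitting each summand optimally gives $Z=Z_L+Z_E$, with
$$
\gamma(Z_L)\le2,\qquad\mathbb E\|Z_E\|\le2\sum_{t'\le t}\lambda_{t'}.
$$

Set $K=P\bar\Pi Q+P_L\Delta Q+P\Delta Q_L$. Expanding the product gives $P\Pi Q=K+P_E\Delta Q_E-P_L\Delta Q_L$. Therefore
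$$
V_S^+=Z_L\circ K+\big[Z_E\circ K+Z\circ(P_E\Delta Q_E)-Z\circ(P_L\Delta Q_L)\big].\tag{5}
$$

*Step 3: bounding the pieces.* The row and column bounds give, for every outcome,
$$
\gamma(K)\lesssim\ell^2q^t/n+\alpha_rq^s+\alpha_sq^r\lesssim\ell^2\beta q^t/n=\alpha_t/\ell^3.
$$
For large $n$, we thus have $\gamma(K)\le\alpha_t/(36\ell^2)$. Hence
$$
\gamma(Z_L\circ K)\le\frac{\alpha_t}{18\ell^2},\qquad
\mathbb E\|Z_E\circ K\|\le\frac{\alpha_t}{18\ell^2}\sum_{t'\le t}\lambda_{t'}.\tag{6}
$$

Next, $\nu(P_L)\le\sqrt n\,\alpha_r\le q^{r/2}$, so $\nu(P_E)\le3q^{r/2}$. The same bounds hold for $Q$ with $s$ in place of $r$. Apply Lemma 11 conditionally, then average and use the induction hypothesis:
$$
\mathbb E\|Z\circ(P_E\Delta Q_E)\|\lesssim\ell^2\big(q^{s/2}\lambda_r+q^{r/2}\lambda_s\big)\lesssim\ell^2\beta q^{t/2}.
$$
Since $\|P_L\|\le n\alpha_r$ and $\|Q_L\|\le n\alpha_s$, the same lemma gives
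$$
\mathbb E\|Z\circ(P_L\Delta Q_L)\|\lesssim\ell^2n^{3/2}\alpha_r\alpha_s\le\ell^2\beta^2q^t/\sqrt n\le\ell^2q^{t/2}.
$$

*Step 4: closing the induction.* Substitute (5) into (4). Let $L$ collect the terms $Z_L\circ K$ over both directions and all large $S$. By (6), $\gamma(L)\le\alpha_t$.

The sets $S$ that are not large contribute $o(1)$ to the expected norm of the remainder. When the event of Lemma 8 fails, we use $\operatorname{err}_t\le n$, which also contributes $o(1)$. Taking the supremum over $I$ and $\varphi$ gives
$$
\lambda_t\le\alpha_t\sum_{t'\le t}\lambda_{t'}+O\big(\ell^4\beta q^{t/2}\big).
$$
By induction, $\sum_{t'<t}\lambda_{t'}\le3\beta_tq^{t/2}$. Since $\ell^4\beta=\beta_t/\ell$,
$$
(1-\alpha_t)\lambda_t\le\big(3\alpha_t+O(1/\ell)\big)\beta_tq^{t/2}.
$$
As $\alpha_t=o(1)$ uniformly in $t$, this proves (3).

Finally, take $I=[N]$ and $\varphi\equiv1$. By Markov's inequality and a union bound, with probability $1-O(1/\log n)$ we have $\operatorname{err}_t(Y_{t,1})\le\beta_\star(\log n)^2q^{t/2}$ for all $t\le T_\star$. Summing these decompositions over $t\le T$ proves the theorem. ∎

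**Proof of Theorem 4.** Bollobás and Fernandez de la Vega (1982) show that, with probability $1-o(1)$,
$$\operatorname{diam}(\mathcal G)\le\log_q(n\log n)+O(1).$$
Assume this bound and the conclusion of Theorem 5. If $C$ is large enough, then $T\le\operatorname{diam}(\mathcal G)-h$ implies $T\le T_\star$.

Let $(W,\Sigma)$ satisfy Conditions 1 and 3. The representation $w_j=\Sigma^{1/2}z_j$ with $\|z_j\|\le1$ shows that $\gamma(W)^2\le\max_i\Sigma_{ii}$.

The support condition gives $W=W\circ(L+E)$. Let $O=J+L+L\circ L+\cdots$, so that $O_{ij}=1/(1-L_{ij})$ and $\gamma(O)\le2$. Then $W=W\circ O\circ E$. Summing all entries gives
$$
n=\langle W\circ O,E\rangle\le\|W\circ O\|_*\|E\|\le2n\gamma(W)\|E\|.
$$
Consequently,
$$
\Gamma_T\ge\frac1{64\beta_\star^2(\log n)^4q^T}\ge\frac1n.
$$
For $\kappa\ge n$, Theorem 2 gives $R_T^{\rm sec}\ge1/72$.

Every vertex is within distance $\operatorname{diam}(\mathcal G)-T$ of $B_T(i)$, and a ball of radius $a$ has at most $3q^a$ vertices. Hence
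$$b_T\ge nq^{T-\operatorname{diam}(\mathcal G)}/3\gtrsim q^T/\log n.$$
By (1), $g_T\lesssim\beta_\star^2(\log n)^5$, which is at most $e^h$ for large $C$.

If $T\ge\operatorname{diam}(\mathcal G)$, the design $W=J/n$, $\Sigma=J/n^2$ attains equality in (2). Part 2 then follows from Theorem 2. ∎

### C.4 Proof of Lemmas

**Proof of Lemma 8.** Put $m=\lceil\log n\rceil$, so that $mT_\star\le\ell$. Suppose that the claim fails for $i,j$. Start from the subgraph with vertices $i,j$ and no edges.

As long as this subgraph has at most $\ell$ edges, some path from $i$ to $j$ of length at most $T_\star$ uses an edge outside it. This path contains an *ear*: a path of new edges whose ends lie in the subgraph and whose interior vertices do not. We can therefore add $m$ successive ears, each of length at most $T_\star$.

An ear of length $a$ can be specified in at most $k^2(\ell+2)^2(nkq)^{a-1}$ ways, counting the choices of half-edges. Any $w\le\ell$ prescribed disjoint pairs of half-edges are all present with probability at most $(kn-2\ell)^{-w}\le2(kn)^{-w}$. The failure probability is thus at most
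$$
2n^2\Big(k^2(\ell+2)^2\sum_{a=1}^{T_\star}\frac{q^{a-1}}{kn}\Big)^m
\le2n^2\big(k(\ell+2)^2\beta_\star^{-4}\big)^m\le n^{-2}.\qquad∎
$$

**Proof of Lemma 9.** Transport $\mathrm{Ch}_\ell$ affinely to $[\ell^{-2},1]$. Let $p_0<\dots<p_\ell$ be the points where it takes the alternating values $\pm1$, and let $c_a$ be the Lagrange coefficients for evaluation at zero. These also alternate in sign, because zero lies to the left of all the nodes. Interpolating the transported polynomial gives
$$
\sum_a|c_a|=\mathrm{Ch}_\ell\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\le9.\qquad∎
$$

**Proof of Lemma 10.** Suppose that $i,j$ are at distance $t$ in $H+e$, and that $e$, traversed from $u$ to $v$, is a middle edge. A geodesic through $e$ uses it only once. Hence
$$
\operatorname{dist}_H(i,u)=r,\qquad\operatorname{dist}_H(v,j)=s,\qquad\operatorname{dist}_H(i,j)\ge t.\tag{7}
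$$
Both sides of the claimed identity therefore vanish unless (7) holds.

Conversely, assume (7). The triangle inequality gives $\operatorname{dist}_H(i,v)\ge r+1$ and $\operatorname{dist}_H(u,j)\ge s+1$. A path that traverses $e$ backward thus has length at least $t+2$. The shortest paths that traverse it forward have length $t$ and use it in position $r+1$.

So $i,j$ are at distance $t$ in $H+e$. Their middle edges are $e$ and, if $\operatorname{dist}_H(i,j)=t$, their middle edges in $H$. This gives the formula. ∎

**Proof of Lemma 11.** We use the following consequence of Mackey et al. (2014, Corollary 10.3). Let $(A_{ee'})$ be an $m\times m$ array of Hermitian matrices of dimension $D$, with sum zero and norms at most $R$. For a uniform permutation $\pi$,
$$
\mathbb E\Big\|\sum_eA_{e\pi(e)}\Big\|\lesssim\sigma\sqrt{\log(2D)}+R\log(2D),\qquad\sigma^2=\frac1m\Big\|\sum_{e,e'}A_{ee'}^2\Big\|.
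$$

Let $f_e$ be column $u_e$ of $A$ if $e\in F_0$, and zero otherwise. Let $g_{e'}$ be row $v_{e'}$ of $B$. Put $M_{ee'}=\operatorname{diag}(f_e)Z\operatorname{diag}(g_{e'})$, and let $\bar M$ be the average of this array. Then
$$Z\circ(A\Delta B)=\sum_{e\in F}(M_{e\pi(e)}-\bar M).$$
We apply the quoted inequality to the Hermitian dilations of $M_{ee'}-\bar M$. Frobenius norms give $R\le2\nu(A)\nu(B)\le2\nu(B)\|A\|$.

For the variance,
$$
\sum_{e,e'}(M_{ee'}-\bar M)(M_{ee'}-\bar M)^\top\preceq\sum_{e,e'}M_{ee'}M_{ee'}^\top=(Z\Lambda Z^\top)\circ\sum_ef_ef_e^\top,
$$
where $\Lambda=\sum_{e'}\operatorname{diag}(g_{e'})^2$ has entries at most $k\nu(B)^2$. The matrix $Z\Lambda Z^\top$ is positive semidefinite, with diagonal at most $nk\nu(B)^2$. Also, $\sum_ef_ef_e^\top\preceq kAA^\top$. The right side therefore has norm at most $nk^2\nu(B)^2\|A\|^2$.

The products in the opposite order are bounded symmetrically. Since $n/|F|\lesssim\ell^2$, we obtain $\sigma\lesssim\ell(\nu(B)\|A\|+\nu(A)\|B\|)$. The lemma follows because $\log n\le\ell$. ∎

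## D Rings and Tori

**Proof of Theorem 6.** The minimax lower bound follows from (2), Theorem 2 and $b_T\asymp T^D$.

*Decor-type algorithms.* Suppose that each user makes $N$ releases. The Gaussian divergence formula shows that $\rho$-privacy is equivalent to $2N(\Sigma_0^{-1})_{jj}\le\rho$. Let $w_j$ now denote the total weight that $x_i$ puts on user $j$. By convexity, the error due to noise is at least
$$
\frac dN\,w^\top\Sigma_0w\ge2\kappa\,(\Sigma_0^{-1})_{jj}\,w^\top\Sigma_0w.
$$
Equality is attainable with $N=1$. The right side is invariant under scaling $\Sigma_0$, so we may take $\Sigma_0=sI+\mathbf L$. The case $\sigma_{\rm cor}=0$ is the limit $s\to\infty$.

For $w$ supported on $B_T(i)$ and summing to one, we have $\|w\|^2\gtrsim T^{-D}$. On every line parallel to the first axis, $w$ vanishes outside an arc of $2T+1<m$ vertices. The one-dimensional Poincaré inequality therefore gives $w^\top\mathbf Lw\gtrsim T^{-2}\|w\|^2$. The tent weights $w_j\propto(T-\operatorname{dist}(i,j))_+$ attain both bounds up to constants. Thus
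$$\min_ww^\top\Sigma_0w\asymp(s+T^{-2})T^{-D}.$$

Let $G(s)=((sI+\mathbf L)^{-1})_{jj}$. Since $G(s)$ decreases and $sG(s)$ increases, the infimum of $(s+T^{-2})G(s)$ is within a factor two of $T^{-2}G(T^{-2})$. Fourier diagonalization and $T\le m$ give
$$
G(T^{-2})\asymp\int_{[-1/2,1/2]^D}\frac{dy}{T^{-2}+\|y\|^2}\asymp\begin{cases}T&D=1,\\\log T&D=2,\\1&D\ge3.\end{cases}
$$
This proves the middle column of the table.

*Curious users.* We use Theorem 1 and the accountant of Allouah et al. (2024). They show that one release with Decor noise protects the other users' points from a curious user with parameter
$$2\max_j\big((\sigma_{\rm cdp}^2I+\sigma_{\rm cor}^2\mathbf L')^{-1}\big)_{jj},$$
where $\mathbf L'$ is the Laplacian after deleting that user. Against the eavesdropper, no vertex is deleted. If the remaining graph is connected and has $n'$ vertices, this parameter tends to $2/(n'\sigma_{\rm cdp}^2)$ as $\sigma_{\rm cor}\to\infty$.

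For $D=1$, every remaining vertex $j$ lies on a path of $T$ vertices. Comparing $f_j$ with the smallest value of $|f|$ on this path gives
$$f_j^2\le2T\big(T^{-2}\|f\|^2+f^\top\mathbf L'f\big)$$
for all $f$. Hence $((T^{-2}I+\mathbf L')^{-1})_{jj}\le2T$. Take $\sigma_{\rm cor}^2=4T/\rho$ and $\sigma_{\rm cdp}^2=4/(T\rho)$. The release is then $\rho$-private against both adversaries, and the tent weights give error $O(1/T+\kappa/T^2)$.

For $D\ge2$ and $T<4D$, the LDP algorithm suffices. Otherwise, put $a=\lfloor T/(2D)\rfloor\ge2$, and partition the torus into boxes with sides between $a$ and $2a-1$. Each box is 2-connected, has diameter at most $T$, and contains $n_0\asymp T^D$ users.

Within each box, make one release with $\sigma_{\rm cdp}^2=4/((n_0-1)\rho)$ and a sufficiently large $\sigma_{\rm cor}$, using only internal edges. This is $\rho$-private against both adversaries. Each user averages the releases in its box. The correlated noise cancels, leaving error at most
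$$\frac{1+d\sigma_{\rm cdp}^2}{n_0}\lesssim T^{-D}+\kappa T^{-2D}.\qquad∎$$
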